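\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Cs}{\hat{\mathcal{C}}}
\newcommand{\Rn}{\mathcal{R}}
\newcommand{\RB}{\mathcal{N}_{\mathrm{rb}}}

\begin{document}

\title{Secure Network Function Computation for Group Products and the Chermak--Delgado Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure network function computation under source security, a sink computes a target function with zero error, while a wiretapper on any $r$ edges learns nothing about the source messages. On a two-source network, the general upper bound of Zhou and Fu takes the same value for all groups, and indeed all Latin squares, of a given order. We ask how the secure computing capacity depends on the multiplication table itself. For two sources, two parallel relays and $r=1$, we prove that the capacity of multiplication in any nontrivial finite group $G$ is exactly $2/\log(|G|^4/\mu(G))$. Here $\mu(G)=\max_{H\le G}|H||C_G(H)|$ is the maximal Chermak--Delgado measure, and the base of the logarithm is the size of the edge alphabet. With two relays we also determine the capacity for every group and every odd number of sources. For a non-abelian simple group and any number $s\ge2$ of sources, it is smaller than the Zhou--Fu bound by the factor $(s+1)/2$. With $r+1$ relays and any $r\ge1$, we determine the capacity for a class that includes all dihedral groups. Finally, a Latin square attains the Zhou--Fu bound on the reverse butterfly network with $r=1$ if and only if it is isotopic to a group, and on these relay networks if and only if it is isotopic to an abelian group. The converses hold for all codes and all block lengths.
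\end{abstract}

\section{Introduction}

Network function computation asks how often a sink can evaluate a function of distributed messages per use of a network \cite{AFKZ}. Guang, Bai and Yeung \cite{GBY} combined this problem with the wiretap network of Cai and Yeung \cite{CY}. Their model allows any target function, but most of its theory concerns linear functions over a finite field.

Zhou and Fu \cite{ZF} recently gave an upper bound on the secure computing capacity for arbitrary target and security functions. Their nonlinear illustration is multiplication in the group $\mathbb F_3^*$ over the reverse butterfly network, where the bound is attained. If $\mathbb F_3^*$ is replaced by another group, or by any Latin square, the bound depends only on the order of the table. The matching code, however, uses the group laws to remove the keys. This raises the question studied here: \emph{does the secure computing capacity detect whether a multiplication is commutative or associative, and what exactly does the lack of commutativity cost?}

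We show that the capacity detects both laws. On the network with two sources and two parallel relays, the cost of non-commutativity is given exactly by a classical invariant of finite groups.

\subsection{Related Works}

Bounds for securely computing a sum over a finite field appear in \cite{GBY,BGY,XGL}, and bounds for vector linear functions in \cite{XCG,ZF}. Apart from bounds that ignore security, the only upper bounds we know for general target functions are those of \cite{ZF}.

A code for a network of parallel relays is a homomorphic secret sharing scheme \cite{Ben,BGILT}. The download rate of such schemes for low-degree polynomials was studied by Fosli et al.\ \cite{FIKW}. The earlier result closest to our question is due to Frankel, Desmedt and Burmester \cite{FDB}: apart from special access structures, a non-abelian group has no perfect finite homomorphic sharing scheme. That theorem does not bound the capacity, since our relays may output messages of any form and an overhead that vanishes with the block length is free. Desmedt et al.\ \cite{DPSW} studied multi-party computation over non-abelian groups. Splitting an element into random factors and multiplying adjacent factors, as our codes do, is a device used there and by Kilian \cite{Kil}. In the interactive three-party model of Data et al.\ \cite{DPP}, the optimal cost of a group product depends only on the order of the group.

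Our converses compare two executions of a code that produce the same messages. This idea underlies the lower bound of Feige, Kilian and Naor for private simultaneous messages \cite{FKN}, which was corrected by Applebaum et al.\ \cite{AHMS}. We implement it with the conditionally independent copies of Zhang and Yeung \cite{ZY}. The new step is to read the two executions with the roles of the relays exchanged, which forces elements to commute. Groups were extracted from exact entropy equalities by Mat\'u\v{s} \cite{Mat}. The count by which we measure associativity is that of Gowers and Long \cite{GL}.

\subsection{Contributions and Organization of the Paper}

Throughout, computation is error-free, the source messages are perfectly protected, and the sources have independent keys.

First, we prove upper bounds for every network that contains a \emph{split pair}. Roughly, this is a cut in two parts, each of which hears from each source through at most $r$ edges. Theorem~\ref{thm:commute} applies to any target function, and Theorem~\ref{thm:assoc} to Latin squares.

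Second, we consider the product of $s$ elements of a finite group on the network with $r+1$ parallel relays, and construct codes that meet the upper bound (Theorem~\ref{thm:main}). For $r=1$ this gives the capacity for every group when $s=2$ or $s$ is odd, and for every $s$ when the group is simple. For a class containing the dihedral groups it gives the capacity for all $s$ and $r$. In particular, the bound of \cite{ZF} can exceed the capacity by an arbitrarily large factor. In the remaining cases we have the upper bound but do not know whether it is tight.

Finally, we determine which Latin squares attain the bound of \cite{ZF} on the reverse butterfly network and on the relay networks (Theorem~\ref{thm:latin}).

Section~\ref{sec:pre} fixes the model and recalls the algebraic notions. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:codes} treats group products, and Section~\ref{sec:latin} treats Latin squares. Section~\ref{sec:conclusion} concludes.

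\section{Preliminaries}\label{sec:pre}

\subsection{Secure Network Function Computation Model}

We use the model of \cite{GBY,ZF} with the identity as the security function. A network $\mathcal N$ is a finite directed acyclic graph with a set $S=\{\sigma_1,\dots,\sigma_s\}$ of $s\ge2$ sources, which have no input edges, and a sink $\rho$ reachable from every node. Each edge carries one symbol of a finite alphabet $\mathcal B$ per use. \emph{All logarithms and entropies are to the base $|\mathcal B|\ge2$.} The target function is $f:\prod_{i}\mathcal A_i\to\mathcal O$, and it acts on vectors coordinatewise.

In an $(\ell,n)$ code, $\sigma_i$ has a message $\mathbf M_i$, uniform on $\mathcal A_i^\ell$, and a key $\mathbf K_i$, uniform on some finite set. All messages and keys are independent. Every edge carries an element of $\mathcal B^n$. On an edge leaving $\sigma_i$ it is a function of $(\mathbf M_i,\mathbf K_i)$, and on any other edge it is a function of the symbols entering the tail of that edge. The code is \emph{admissible at security level $r$} if two conditions hold:
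\begin{itemize}
\item the sink recovers $f(\mathbf M_1,\dots,\mathbf M_s)$ for all values of the messages and keys;
\item the symbols on any set of at most $r$ edges are jointly independent of $(\mathbf M_1,\dots,\mathbf M_s)$.
\end{itemize}
The \emph{secure computing capacity} $\Cs(\mathcal N,f,r)$ is the supremum of $\ell/n$ over admissible codes.

For an edge set $C$, let $D_C$ be the set of sources with a path to an edge of $C$, and let $I_C$ be the set of sources that $C$ separates from $\rho$. The pair $(C,f)$ is \emph{strongly decomposable} if $I_C\neq\emptyset$ and $f=\hat f(f_C(m_{I_C}),m_{S\setminus I_C})$ with $\hat f$ injective in its first argument. Under source security, the bound of \cite[Theorem III.1]{ZF} is
\begin{equation}\label{eq:ZF}
\Cs(\mathcal N,f,r)\le\min\frac{|C|-|W|}{H(f_C)},
\end{equation}
where $(C,f)$ is strongly decomposable, $W\subseteq C$, $|W|\le r$ and $D_W\subseteq I_C$.

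\subsection{Relay Networks and the Reverse Butterfly Network}

For $s,c\ge2$, the \emph{relay network} $\Rn_{s,c}$ has relays $v_1,\dots,v_c$, one edge $(\sigma_i,v_j)$ for all $i$ and $j$, and one edge $(v_j,\rho)$ for all $j$. We consider it at security level $r=c-1$.

The \emph{reverse butterfly network} $\RB$ has two sources. Its edges are $(v_0,v_0')$ together with
\[
(\sigma_i,v_0),\quad(\sigma_i,v_i),\quad(v_0',v_i),\quad(v_i,\rho),\qquad i=1,2.
\]
We consider it at security level $r=1$, as in \cite[Example 1]{ZF}.

\subsection{Groups and Latin Squares}

Let $G$ be a nontrivial finite group with center $Z=Z(G)$, and let $f_G(m_1,\dots,m_s)=m_1m_2\cdots m_s$. The \emph{Chermak--Delgado measure} \cite{CD} of a subgroup $H$ is $|H||C_G(H)|$, where $C_G(H)$ is the centralizer of $H$. Put
\[
\mu(G)=\max_{H\le G}|H|\,|C_G(H)|.
\]
Clearly $|G||Z|\le\mu(G)\le|G|^2$, and $\mu(G)=|G|^2$ if and only if $G$ is abelian.

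\begin{proposition}[{\cite{CD}; see \cite[Section 1G]{Isa}}]\label{prop:CD}
If $G$ is a non-abelian simple group, then $\mu(G)=|G|$.
\end{proposition}

A target function is \emph{Latin of order $d\ge2$} if all $\mathcal A_i$ and $\mathcal O$ have size $d$ and $f$ is bijective in each argument when the others are fixed. For $s=2$ it is a \emph{Latin square}. It is \emph{isotopic to} $G$ if it becomes $f_G$ after each of the $s+1$ alphabets is relabeled. Relabeling does not change the capacity.

If $f$ is Latin, then $H(f_C)=\log d$ for every strongly decomposable pair. In the networks above, at the stated security levels, every cut has at least $r+1$ edges and $\rho$ has exactly $r+1$ input edges. Hence \emph{on these networks the bound \eqref{eq:ZF} equals $1/\log d$ for every Latin function of order $d$.}

For a Latin square $f$, let $\kappa(f)$ be the number of tuples $(x_1,x_2,y_1,y_2,x_1',x_2',y_1',y_2')$ with
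\begin{equation}\label{eq:quad}
f(x_i,y_j)=f(x_i',y_j')\quad\text{for all } i,j\in\{1,2\}.
\end{equation}
The following is the classical quadrangle criterion; see \cite{GL,KSSS}.

\begin{proposition}\label{prop:quad}
A Latin square of order $d$ has $\kappa(f)\le d^5$. If equality holds, then $f$ is isotopic to a group.
\end{proposition}

\begin{proof}
Every choice of $x_1,x_2,y_1,y_2,x_1'$ extends uniquely to a solution of the three equations with $(i,j)\ne(2,2)$. So $\kappa(f)\le d^5$, and in case of equality these three equations imply the fourth. Fix $x_0,y_0$, label row $x$ by $f(x,y_0)$, and label column $y$ by $f(x_0,y)$. Then $f$ is a multiplication with identity $e=f(x_0,y_0)$. The tuple $(y,xy,e,z,e,x,y,yz)$ satisfies the three equations, and the fourth reads $(xy)z=x(yz)$.
\end{proof}

\section{Upper Bounds on the Secure Computing Capacity}\label{sec:upper}

We first describe the structure of the network and of the target function that our bounds use.

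\begin{definition}\label{def:split}
A pair $(C_1,C_2)$ of nonempty edge sets is a \emph{split pair at level $r$} if there are edge sets $W_{ij}$, for $1\le i\le s$ and $j\in\{0,1,2\}$, such that with $W_j=\bigcup_iW_{ij}$:
\begin{enumerate}
\item[(a)] $D_{W_{ij}}\subseteq\{\sigma_i\}$ and $|W_{i0}\cup W_{ij}|\le r$ for all $i,j$;
\item[(b)] for $j=1,2$, every path that starts at a source and ends with an edge of $C_j$ contains an edge of $W_0\cup W_j$;
\item[(c)] every path from a source to $\rho$ contains an edge of $W_0\cup C_1\cup C_2$.
\end{enumerate}
\end{definition}

In $\Rn_{s,c}$ the sets $C_j=\{(v_j,\rho)\}$, $j=1,2$, form a split pair at level $c-1$. Take $W_{ij}=\{(\sigma_i,v_j)\}$ for $j=1,2$, and $W_{i0}=\{(\sigma_i,v_k):k\ge3\}$. In $\RB$ the sets $C_1=\{(v_0,v_0')\}$ and $C_2=\{(\sigma_1,v_1),(\sigma_2,v_2)\}$ form a split pair at level $1$. Take $W_{i0}=\emptyset$, $W_{i1}=\{(\sigma_i,v_0)\}$ and $W_{i2}=\{(\sigma_i,v_i)\}$.

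For $\emptyset\ne A\subsetneq S$, view $f$ as a matrix with rows indexed by $m_A$ and columns by $m_{S\setminus A}$. Keep one copy of each distinct row and of each distinct column. The result $F:\mathcal X\times\mathcal Y\to\mathcal O$ is the \emph{reduced matrix} of $f$ with respect to $A$.

\begin{definition}
Two cells $(x_1,y_1)$ and $(x_2,y_2)$ of $F$ \emph{commute} if $F(x_1,y_2)=F(x_2,y_1)$. Let $\tau(F)$ be the maximum of $b_1b_2$ over all sets of cells $\Gamma_1,\Gamma_2$ such that every cell of $\Gamma_1$ commutes with every cell of $\Gamma_2$, where $b_j$ is the number of columns that $\Gamma_j$ meets.
\end{definition}

In the table of a group, the cells $(g,g)$ and $(h,h)$ commute exactly when $gh=hg$.

\begin{lemma}\label{lem:reduce}
Fix an admissible $(\ell,n)$ code and a split pair $(C_1,C_2)$, both at level $r$, and a reduced matrix $F$. There are finitely valued random variables $X,P_1,P_2,Y,Q_1,Q_2$ and functions $g_1,g_2,\varphi$ such that:
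\begin{enumerate}
\item[(P1)] $X$ and $Y$ are uniform on $\mathcal X^\ell$ and $\mathcal Y^\ell$, and $(X,P_1,P_2)$ is independent of $(Y,Q_1,Q_2)$;
\item[(P2)] for each $j$, $P_j$ is independent of $X$, and $Q_j$ is independent of $Y$;
\item[(P3)] the variables $U_j=g_j(P_j,Q_j)$ satisfy $H(U_j)\le n|C_j|$ and $\varphi(U_1,U_2)=F(X,Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_{ij}$ denote the symbols on $W_{ij}$. By (a) they are a function of $(\mathbf M_i,\mathbf K_i)$. By (a) and security, the law of $(V_{i0},V_{ij})$ given $\mathbf M_i=\mathbf m_i$ does not depend on $\mathbf m_i$. Fix a value $\omega_i$ of $V_{i0}$ that has positive probability.

Now run the code with a different input law. Let the messages of $A$ and of $S\setminus A$ be independent uniform elements $X\in\mathcal X^\ell$ and $Y\in\mathcal Y^\ell$. Given the messages, draw the keys independently, with $\mathbf K_i$ uniform among the keys that give $V_{i0}=\omega_i$. Put $P_j=(V_{ij}:\sigma_i\in A)$ and $Q_j=(V_{ij}:\sigma_i\notin A)$.

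Property (P1) is immediate. For fixed $j$ and given the messages, the variables $V_{ij}$ are independent and their laws do not depend on the messages. This gives (P2). The symbols on $W_0$ are now constant. By (b) and induction along a topological order, the symbols $U_j$ on $C_j$ are a function of $(P_j,Q_j)$. By (c), the output of the sink is a function of $(U_1,U_2)$. This output is correct for all messages and keys, which gives (P3).
\end{proof}

Call a triple \emph{valid} if it is in the support of $(X,P_1,P_2)$, or of $(Y,Q_1,Q_2)$, as appropriate. By (P1) and (P3), any valid $(x,p_1,p_2)$ and $(y,q_1,q_2)$ satisfy
\begin{equation}\label{eq:correct}
\varphi\bigl(g_1(p_1,q_1),g_2(p_2,q_2)\bigr)=F(x,y).
\end{equation}

\begin{lemma}\label{lem:determine}
The variable $X$ is a function of $(U_1,P_2,Q_1)$. It is also a function of $(U_2,P_1,Q_2)$.
\end{lemma}

\begin{proof}
Let $(x,p_1,p_2)$ and $(\tilde x,\tilde p_1,p_2)$ be valid, let $q_1$ be in the support of $Q_1$, and suppose that $g_1(p_1,q_1)=g_1(\tilde p_1,q_1)$. By (P2), for every $y\in\mathcal Y^\ell$ there is a $q_2$ with $(y,q_1,q_2)$ valid. Then \eqref{eq:correct} gives $F(x,y)=F(\tilde x,y)$ for every $y$. The rows of $F$ are distinct, so $x=\tilde x$. The second claim follows by exchanging the indices $1$ and $2$.
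\end{proof}

\begin{theorem}\label{thm:commute}
Let $(C_1,C_2)$ be a split pair of $\mathcal N$ at level $r$. Let $F$ be a reduced matrix of an arbitrary target function $f$, with $a$ rows and $b$ columns. Then
\[
\Cs(\mathcal N,f,r)\le\min\left\{\frac{|C_1|}{\log a},\ \frac{|C_1|+|C_2|}{\log\bigl(a^2b^2/\tau(F)\bigr)}\right\},
\]
where a fraction with denominator $0$ is read as $+\infty$.
\end{theorem}

\begin{proof}
Take an admissible $(\ell,n)$ code and the variables of Lemma~\ref{lem:reduce}. Since $X$ is independent of $(P_2,Q_1)$, Lemma~\ref{lem:determine} gives
\[
\ell\log a=H(X\mid P_2,Q_1)\le H(U_1)\le n|C_1|.
\]
This is the first bound.

For the second, put $T=(X,P_1,P_2,Y,Q_1,Q_2)$ and $U=(U_1,U_2)$. Let $T'$ be a conditionally independent copy of $T$ given $U$, with primed components. Thus $T'$ has the law of $T$, and $g_j(P_j',Q_j')=U_j$. Define
\[
R=(P_2,Q_1),\qquad R'=(P_1',Q_2').
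\]
We estimate $H(Y\mid R,R')+H(Y'\mid R,R')$ from both sides.

\emph{Lower estimate.} The pair $(R,U_1)$ is a function of $(P_1,P_2,Q_1)$, which is independent of $Y$. Hence $H(Y\mid R,U_1)=\ell\log b$. Likewise $(R',U_1)$ is a function of $(P_1',Q_1',Q_2')$, which is independent of $X'$. By Lemma~\ref{lem:determine}, $X'$ is a function of $(U_2,R')$. Therefore
\[
H(U_2\mid R',U_1)\ge H(X'\mid R',U_1)=\ell\log a.
\]
Since $U$ is a function of $T$ and $I(T;R'\mid U)=0$, we obtain
\[
I(Y;R'\mid R,U_1)\le I(T;R'\mid U_1)=I(U_2;R'\mid U_1)\le n|C_2|-\ell\log a.
\]
Consequently,
\begin{equation}\label{eq:low1}
H(Y\mid R,R')\ge H(Y\mid R,U_1)-I(Y;R'\mid R,U_1)\ge\ell\log(ab)-n|C_2|.
\end{equation}
Exchanging $T$ with $T'$ and the index $1$ with $2$ exchanges $R$ with $R'$. So also
\begin{equation}\label{eq:low2}
H(Y'\mid R,R')\ge\ell\log(ab)-n|C_1|.
\end{equation}

\emph{Upper estimate.} Condition on a value $(p_2,q_1,p_1',q_2')$ of $(R,R')$. Let $\Gamma_1$ be the conditional support of $(X,Y')$, and let $\Gamma_2$ be that of $(X',Y)$.

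If $(x,y')\in\Gamma_1$, then some outcome supplies $p_1,q_1'$ such that $(x,p_1,p_2)$ and $(y',q_1',q_2')$ are valid and
\[
g_1(p_1,q_1)=g_1(p_1',q_1').
\]
If $(x',y)\in\Gamma_2$, then a possibly different outcome supplies $p_2',q_2$ such that $(x',p_1',p_2')$ and $(y,q_1,q_2)$ are valid and
\[
g_2(p_2,q_2)=g_2(p_2',q_2').
\]
Applying \eqref{eq:correct} to the two unprimed triples and to the two primed triples gives $F(x,y)=F(x',y')$.

Thus, for each coordinate $k\le\ell$, every cell in the $k$th projection of $\Gamma_1$ commutes with every cell in the $k$th projection of $\Gamma_2$. The sizes of the conditional supports of $Y_k'$ and $Y_k$ therefore have product at most $\tau(F)$. Summing over $k$ and averaging over $(R,R')$ yields
\begin{equation}\label{eq:up}
H(Y\mid R,R')+H(Y'\mid R,R')\le\ell\log\tau(F).
\end{equation}
Together, \eqref{eq:low1}--\eqref{eq:up} give $\ell\log(a^2b^2/\tau(F))\le n(|C_1|+|C_2|)$.
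\end{proof}

The first bound in Theorem~\ref{thm:commute} is a form of the one-way communication argument known in homomorphic secret sharing (cf.\ \cite{BGILT}). It does not distinguish Latin squares of the same order. The second bound measures commutativity, and the next one measures associativity.

\begin{theorem}\label{thm:assoc}
Let $(C_1,C_2)$ be a split pair at level $r$ of a two-source network $\mathcal N$, and let $f$ be a Latin square of order $d$. Then
\[
\Cs(\mathcal N,f,r)\le\frac{3|C_1|}{\log\bigl(d^8/\kappa(f)\bigr)}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduce} with $F=f$. We first pass to a functional representation \cite[Appendix B]{EK}. Let $K$ consist of a sample of $P_2$ and, for each $x$, a sample from the law of $P_1$ given that value of $P_2$ and $X=x$. Draw $X$ independently of $K$, and let $P=P(K,X)$ be the sample indexed by $X$. By (P2), the triple $(X,P,P_2)$ has the original law of $(X,P_1,P_2)$. Define $L$ and $Q=Q(L,Y)$ in the same way for the second source.

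Now $X,Y,K,L$ are mutually independent, $P$ is independent of $X$, and $Q$ is independent of $Y$. With $U=g_1(P,Q)$, we have $H(U)\le n|C_1|$ and $f(X,Y)=\psi(U,K,L)$ for some function $\psi$. Put
\begin{equation}\label{eq:delta}
\delta=H(X,Y\mid U,K,L)\ge2\ell\log d-n|C_1|.
\end{equation}
Given $f(X,Y)$, each of $X,Y$ determines the other. So $H(X\mid U,K,L)=H(Y\mid U,K,L)=\delta$.

Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $(U,K,L)$. Put $P'=P(K,X')$ and $Q'=Q(L,Y')$, so that $g_1(P',Q')=U$. Define $\Theta=(P,Q',U)$.

The variable $\Theta$ is a function of $(P,L,Y,Y')$, and $X$ is independent of $(P,L,Y)$. Using $H(Y')=\ell\log d$, we get
\[
H(X\mid\Theta)\ge\ell\log d-I(X;Y'\mid P,L,Y)\ge H(Y'\mid X,Y,K,L)=\delta.
\]
Similarly, $\Theta$ is a function of $(Q',K,X',X)$, and $Y'$ is independent of $(Q',K,X')$. This gives $H(Y'\mid\Theta)\ge H(X\mid X',Y',K,L)=\delta$.

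Condition on $\Theta=(p,q',u)$. If $(x,x')$ is a possible value of $(X,X')$, then some $k$ in the support of $K$ satisfies $P(k,x)=p$ and $g_1(P(k,x'),q')=u$. If $(y,y')$ is a possible value of $(Y,Y')$, then some $l$ in the support of $L$ satisfies $Q(l,y')=q'$ and $g_1(p,Q(l,y))=u$. With $(K,L)=(k,l)$, both inputs $(x,y)$ and $(x',y')$ produce $U=u$. Hence
\begin{equation}\label{eq:rect}
f(x,y)=\psi(u,k,l)=f(x',y').
\end{equation}

Draw $(\tilde X,\tilde X')$ from the law of $(X,X')$ given $\Theta$, and $(\tilde Y,\tilde Y')$ from the law of $(Y,Y')$ given $\Theta$. Given $\Theta$, let these draws be independent of each other and of all earlier variables. By \eqref{eq:rect}, every coordinate of $(X,\tilde X,Y,\tilde Y,X',\tilde X',Y',\tilde Y')$ solves \eqref{eq:quad}. Since $H(X'\mid X,Y)\ge H(X'\mid X,Y,K,L)=\delta$, it follows that
\begin{align*}
\ell\log\kappa(f)&\ge H(X,Y,X',\tilde X,\tilde Y')\\
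&\ge H(X,Y)+H(X'\mid X,Y)+H(X\mid\Theta)+H(Y'\mid\Theta)\ge2\ell\log d+3\delta.
\end{align*}
With \eqref{eq:delta}, this gives $\ell\log(d^8/\kappa(f))\le3n|C_1|$.
\end{proof}

\section{Secure Network Codes and Capacity for Group Products}\label{sec:codes}

In this section we evaluate Theorem~\ref{thm:commute} for $f_G$ and construct matching codes. Define
\[
\Pi_s(G)=\begin{cases}|G|^2\,[G:Z]^{s-1},&s\text{ odd},\\[2pt]
|G|^4\,[G:Z]^{s-2}/\mu(G),&s\text{ even}.\end{cases}
\]
Note that $\Pi_s(G)\ge|G|^2$. Call $(x_1,\dots,x_t)$ and $(z_1x_1,\dots,z_tx_t)$ \emph{centrally equivalent} if all $z_i\in Z$ and $z_1\cdots z_t=1$. Each central equivalence class in $G^t$ has $|Z|^{t-1}$ elements.

\subsection{The Upper Bound for Group Products}

\begin{lemma}\label{lem:matrix}
Let $F$ be the reduced matrix of $f_G$ with respect to the odd-numbered sources. It has
\[
a=|G|\,[G:Z]^{\lceil s/2\rceil-1}\ \text{rows}\quad\text{and}\quad b=|G|\,[G:Z]^{\lfloor s/2\rfloor-1}\ \text{columns}.
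\]
If $s$ is even, then $\tau(F)\le[G:Z]^{s-2}\mu(G)$.
\end{lemma}

\begin{proof}
We claim that $x_1y_1x_2\cdots y_{t-1}x_t=\tilde x_1y_1\tilde x_2\cdots y_{t-1}\tilde x_t$ for all $y_1,\dots,y_{t-1}$ if and only if $x$ and $\tilde x$ are centrally equivalent. The ``if'' part and the case $t=1$ are clear. For $t\ge2$, write the identity as $zy_1w=y_1\tilde w$. Here $z=\tilde x_1^{-1}x_1$, and $w,\tilde w$ are the products following $y_1$. Taking $y_1=1$ gives $\tilde w=zw$. Then $zy_1=y_1z$ for all $y_1$, so $z\in Z$. Induction applied to $(zx_2,x_3,\dots,x_t)$ and $(\tilde x_2,\dots,\tilde x_t)$ proves the claim.

A common first or last factor cancels. So the rows and the columns of $F$ correspond to central equivalence classes, which gives $a$ and $b$.

Let $s=2t$, and let $E$ be a set of coset representatives of $Z$ in $G$. Each column has exactly one representative in $E^{t-1}\times G$. Let $\Gamma_1,\Gamma_2$ attain $\tau(F)$, and let them meet $b_1$ and $b_2$ columns. By averaging, for $j=1,2$ there are $e_j\in E^{t-1}$ and $D_j\subseteq G$ with
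\[
|D_j|\ge b_j/[G:Z]^{t-1}
\]
such that $\Gamma_j$ has a cell in column $(e_j,g)$ for each $g\in D_j$. Choose one such cell for each $j$ and $g$.

For $g\in D_1$, let $\alpha(g)$ be the product of the $s-1$ factors obtained by interleaving the row of its cell with $e_2$. For $h\in D_2$, define $\beta(h)$ in the same way using $e_1$. The chosen cells commute, so
\[
\alpha(g)\,h=\beta(h)\,g\qquad(g\in D_1,\ h\in D_2).
\]
Fix $g_0\in D_1$ and $h_0\in D_2$. Then $h(g_0^{-1}g)h^{-1}=\alpha(g_0)^{-1}\alpha(g)$ does not depend on $h$. Hence $h_0^{-1}D_2$ centralizes the subgroup $H$ generated by $g_0^{-1}D_1$. It follows that $|D_1||D_2|\le|H||C_G(H)|\le\mu(G)$, and so $b_1b_2\le[G:Z]^{s-2}\mu(G)$.
\end{proof}

\begin{corollary}\label{cor:converse}
For all $s,c\ge2$, we have $\Cs(\Rn_{s,c},f_G,c-1)\le2/\log\Pi_s(G)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:commute} with $|C_1|=|C_2|=1$. If $s$ is odd, then $a^2=\Pi_s(G)$. If $s$ is even, then $a^2b^2=|G|^4[G:Z]^{2s-4}$, so $a^2b^2/\tau(F)\ge\Pi_s(G)$.
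\end{proof}

\subsection{Code Construction}

A \emph{scheme} for $G$ on $\Rn_{s,c}$ computes one product as follows. Using its own uniform key, each source turns its message into $c$ shares, one for each relay. Every share lies in an alphabet of size $|G|$, and the joint law of any $c-1$ shares does not depend on the message. Relay $v_j$ maps its $s$ shares to one of $N_j$ values, and the $c$ values determine the product. The \emph{cost} of the scheme is $N_1\cdots N_c$.

\begin{lemma}\label{lem:rotate}
If there is a scheme of cost at most $\Pi$, where $\Pi\ge|G|^c$, then $\Cs(\Rn_{s,c},f_G,c-1)\ge c/\log\Pi$.
\end{lemma}

\begin{proof}
Run the scheme $c$ times with fresh keys, shifting the roles of the relays cyclically. The content of each edge then has at most $\Pi$ possible values. Repeating this $k$ times gives a $(ck,\lceil k\log\Pi\rceil)$ code. The content of any edge is a function of the shares of one relay. So any $c-1$ edges reveal at most $c-1$ shares of each message symbol, and the code is admissible. Let $k\to\infty$.
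\end{proof}

In the next two constructions each message is factored as $m_i=\alpha_i\beta_i$. The product is then $w_0w_1\cdots w_s$, with the \emph{blocks}
\[
w_0=\alpha_1,\qquad w_i=\beta_i\alpha_{i+1}\quad(1\le i<s),\qquad w_s=\beta_s.
\]

\begin{lemma}\label{lem:chain}
Every $G$ has a scheme on $\Rn_{s,2}$ of cost $|G|^2[G:Z]^{s-1}$.
\end{lemma}

\begin{proof}
Source $\sigma_i$ chooses $\alpha_i$ uniformly in $G$ and puts $\beta_i=\alpha_i^{-1}m_i$. Each factor is uniform, whatever the message. Assign the odd-numbered blocks to $v_1$ and the even-numbered blocks to $v_2$, and send each factor to the relay of its block. The two factors of a message lie in consecutive blocks, so they go to different relays.

Each relay sends the central equivalence class of its tuple of blocks. The sink picks any representatives of the two classes and multiplies the $s+1$ entries in the order of the blocks. The central factors cancel. A relay with $t$ blocks sends one of $|G|^t/|Z|^{t-1}$ values, so the cost is $|G|^{s+1}/|Z|^{s-1}$.
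\end{proof}

\begin{lemma}\label{lem:factor}
Suppose that $G=H_0H_1$, where $H_0$ and $H_1$ are abelian subgroups containing $Z$. For all $s,c\ge2$ there is a scheme on $\Rn_{s,c}$ with
\[
N_1=\dots=N_c=|H_0|^{\lfloor s/2\rfloor+1}\,|H_1|^{\lceil s/2\rceil}/|Z|^s.
\]
\end{lemma}

\begin{proof}
We have $G=H_1H_0$ and $H_0\cap H_1=Z$. Read the index of $H_i$ modulo $2$, and factor $m_i=\alpha_i\beta_i$ with $\alpha_i\in H_{i-1}$ and $\beta_i\in H_i$. Then $w_i\in H_i$ for $0\le i\le s$.

Source $\sigma_i$ chooses independent uniform factorizations $\alpha_i=\alpha_{i1}\cdots\alpha_{ic}$ in $H_{i-1}$ and $\beta_i=\beta_{i1}\cdots\beta_{ic}$ in $H_i$. It sends $\alpha_{ij}\beta_{ij}\in G$ to $v_j$. Any $c-1$ of the pairs $(\alpha_{ij},\beta_{ij})$ are jointly uniform, whatever the message.

Relay $v_j$ recovers each pair $(\alpha_{ij},\beta_{ij})$ up to a factor $(z,z^{-1})$ with $z\in Z$. It therefore knows the central equivalence class of
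\[
(\alpha_{1j},\ \beta_{1j}\alpha_{2j},\ \dots,\ \beta_{sj})\in H_0\times H_1\times\dots\times H_s,
\]
and it sends this class. The number of classes is as stated. Each $H_i$ is abelian, so the componentwise product of representatives of the $c$ classes is centrally equivalent to $(w_0,\dots,w_s)$. This determines $w_0\cdots w_s$.
\end{proof}

With two sources, the multiplication can be moved into a subgroup, which may have a larger center.

\begin{lemma}\label{lem:lift}
Every $G$ has a scheme on $\Rn_{2,2}$ of cost at most $|G|^4/\mu(G)$.
\end{lemma}

\begin{proof}
Choose $H$ with $|H||C_G(H)|=\mu(G)$, and let $L$ be the subgroup $HC_G(H)$. Since $H\cap C_G(H)\le Z(L)$,
\[
|L||Z(L)|\ge|L||H\cap C_G(H)|=\mu(G).
\]
Using fixed left and right coset representatives of $L$, write $m_1=t_1l_1$ and $m_2=l_2t_2$ with $l_1,l_2\in L$. Then $m_1m_2=t_1(l_1l_2)t_2$.

Compute $l_1l_2$ by Lemma~\ref{lem:chain} applied to $L$, at cost $|L|^3/|Z(L)|$. In addition, $\sigma_i$ splits the index of $t_i$ into two uniform additive shares modulo $[G:L]$, using a fresh key, and the relays forward these shares. Each share of a message has $|L|[G:L]=|G|$ possible values. The total cost is
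\[
[G:L]^4\,\frac{|L|^3}{|Z(L)|}=\frac{|G|^4}{|L||Z(L)|}\le\frac{|G|^4}{\mu(G)}.\qedhere
\]
\end{proof}

\subsection{The Secure Computing Capacity}

\begin{theorem}\label{thm:main}
For every nontrivial finite group $G$,
\begin{equation}\label{eq:main}
\Cs(\Rn_{2,2},f_G,1)=\frac{2}{\log\bigl(|G|^4/\mu(G)\bigr)}.
\end{equation}
Moreover, for $s,c\ge2$, the equality $\Cs(\Rn_{s,c},f_G,c-1)=2/\log\Pi_s(G)$ holds in each of the following cases:
\begin{enumerate}
\item[(i)] $c=2$, and either $s$ is odd or $\mu(G)=|G||Z|$;
\item[(ii)] $G=H_0H_1$ for abelian subgroups $H_0,H_1$ containing $Z$, and either $s$ is odd or $\mu(G)=|H_1|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:converse} gives the converse. By Lemma~\ref{lem:rotate}, it remains to find a scheme of cost at most $\Pi_s(G)^{c/2}$. For \eqref{eq:main} this is Lemma~\ref{lem:lift}. In case (i) we have $\Pi_s(G)=|G|^2[G:Z]^{s-1}$, and Lemma~\ref{lem:chain} applies.

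In case (ii) we use Lemma~\ref{lem:factor} and $|H_0||H_1|=|G||Z|$. If $s=2t-1$, then $N_j=|G|[G:Z]^{t-1}$. If $s=2t$, then
\[
N_j=|H_0|\,[G:Z]^t=|G|^2[G:Z]^{t-1}/|H_1|.
\]
In both situations $N_j^2=\Pi_s(G)$.
\end{proof}

\begin{corollary}\label{cor:gap}
On $\Rn_{2,2}$ with $r=1$, the ratio of the capacity of $f_G$ to the bound \eqref{eq:ZF} lies in $[2/3,1]$, and it equals $1$ if and only if $G$ is abelian. If $G$ is non-abelian and simple, then for every $s\ge2$,
\[
\Cs(\Rn_{s,2},f_G,1)=\frac{2}{s+1}\cdot\frac1{\log|G|}.
\]
\end{corollary}

\begin{proof}
The bound \eqref{eq:ZF} is $1/\log|G|$. The first claim follows from \eqref{eq:main}, because $|G|\le\mu(G)\le|G|^2$ with equality on the right exactly for abelian $G$. The second follows from Proposition~\ref{prop:CD} and case (i), since $|Z|=1$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:commute} uses the capacities only of the edges in $C_1\cup C_2$, so the converse in \eqref{eq:main} allows shares of any size. Thus $\log_2(|G|^4/\mu(G))$ bits per product is also the optimal amortized total download of perfectly correct and perfectly secure homomorphic secret sharing for multiplication in $G$, with two independent clients and two servers.
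\end{remark}

\subsection{An Example}

\begin{example}
Let $G$ be the dihedral group of order $2k$, $k\ge3$, generated by a rotation $\theta$ and a reflection $\varepsilon$. The centralizer of a reflection has order $2|Z|$, and its rotations are central. Hence, if two subgroups centralize each other, then both consist of rotations, or one is central, or both have order at most $2|Z|$. This gives $\mu(G)=k^2$. Case (ii) of Theorem~\ref{thm:main}, with $H_0=\langle\varepsilon\rangle Z$ and $H_1=\langle\theta\rangle$, gives the capacity for all $s$ and $c$.

For $s=2$ the capacity is $1/\log(2|G|)$, so non-commutativity costs exactly one bit per relay and per product. An optimal code writes $m_1=\varepsilon^{a}\theta^{x}$ and $m_2=\theta^{y}\varepsilon^{b}$, and shares $a,b\in\mathbb Z_2$ and $x,y\in\mathbb Z_k$ additively. Relay $v_j$ sends $(a_j,\,x_j+y_j,\,b_j)$.

Now take $\Rn_{2,2}$ with $|\mathcal B|=60$. The bound \eqref{eq:ZF} equals $1$ for every group of order $60$, but the capacities differ:
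\[
\begin{array}{c|ccc}
G&\text{cyclic}&\text{dihedral}&A_5\\\hline
\mu(G)&3600&900&60\\
\Cs(\Rn_{2,2},f_G,1)&1&\log60/\log120\approx0.855&2/3
\end{array}
\]
For $A_5$, an optimal $(2,3)$ code is as follows. For the first product, $v_1$ sends $\beta_1\alpha_2$ and $v_2$ sends $(\alpha_1,\beta_2)$. For the second product the relays exchange roles.
\end{example}

\section{Tightness of the Cut-Set Bound for Latin Target Functions}\label{sec:latin}

We now drop the assumption that the target function is associative.

\begin{theorem}\label{thm:latin}
Let $f$ be a Latin function of order $d$ with $s$ arguments.
\begin{enumerate}
\item[(i)] For $s=2$, $\Cs(\RB,f,1)=1/\log d$ if and only if $f$ is isotopic to a group.
\item[(ii)] For all $s,c\ge2$, $\Cs(\Rn_{s,c},f,c-1)=1/\log d$ if and only if $f$ is isotopic to an abelian group.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If the capacity is $1/\log d$, then Theorem~\ref{thm:assoc} with $|C_1|=1$ gives $\kappa(f)\ge d^5$, and Proposition~\ref{prop:quad} applies.

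Conversely, the code of \cite[Example 1]{ZF} works in any group once the keys are placed on the outside. With uniform keys $k_1,k_2\in G$, the sources send $k_1m_1$ and $m_2k_2$ to $v_0$, and $\sigma_i$ sends $k_i$ to $v_i$. The nodes $v_0$ and $v_0'$ transmit $k_1m_1m_2k_2$. Then $v_1$ sends $m_1m_2k_2$ and $v_2$ sends $k_2$. Each edge carries a uniform element, whatever the messages. Repeating the code achieves $1/\log d$, which is the bound \eqref{eq:ZF}.

(ii) For abelian $G$, apply Theorem~\ref{thm:main}(ii) with $H_0=H_1=G$. Conversely, suppose that the capacity is $1/\log d$. If $s=2$, then $f$ is isotopic to a group $G$, as in (i). Corollary~\ref{cor:converse} then gives $\mu(G)=|G|^2$, so $G$ is abelian.

Let $s\ge3$. Relabel as in Proposition~\ref{prop:quad}, so that all alphabets equal $\mathcal O$ and some element $e$ satisfies $f(e,\dots,e,x,e,\dots,e)=x$ in every position. By the first bound of Theorem~\ref{thm:commute}, the reduced matrix with respect to any two sources has at most $d$ rows. The column in which all other messages equal $e$ contains all $d$ symbols. So a row is determined by its entry in that column.

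In particular, $(x,e)$ and $(e,x)$ give the same row. Thus an argument can be moved to any position holding $e$ without changing $f$. Define $x*y=f(x,y,e,\dots,e)$. The moves
\[
(x,y,e)\to(e,y,x)\to(y,e,x)\to(y,x,e)
\]
show that $*$ is commutative. The moves also show that $(x,y)$, in any two positions, has entry $x*y$ in the column above. So $(x,y)$ can be replaced by $(x*y,e)$. Doing this in the two possible orders on $(x,y,z,e,\dots,e)$ shows that $*$ is associative, and repeating it gives $f=m_1*\dots*m_s$. An associative Latin square is a group.
\end{proof}

Kwan, Sah, Sawhney and Simkin \cite[Theorem 1.5]{KSSS} proved that a uniformly random Latin square of order $d$ has $\kappa(f)=(4+o(1))d^4$ with probability tending to $1$. Substituting this in Theorem~\ref{thm:assoc} gives the following.

\begin{corollary}
As $d\to\infty$, all but a vanishing fraction of the Latin squares of order $d$ have capacity at most $(3/4+o(1))/\log d$, both on $\RB$ with $r=1$ and on $\Rn_{2,c}$ with $r=c-1$.
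\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have shown that the secure computing capacity depends on algebraic properties of the target function that the cut-set bound \eqref{eq:ZF} does not record. For Latin squares, the reverse butterfly network detects associativity up to isotopy, and the relay networks also detect commutativity. With two sources and two relays, the capacity of every finite group is determined by its order and its maximal Chermak--Delgado measure.

Several questions remain open. We do not know whether Corollary~\ref{cor:converse} is tight outside the cases of Theorem~\ref{thm:main}. Two such cases are a general group with two relays and an even number $s\ge4$ of sources, and a non-abelian simple group with three relays. We also do not know the capacity of a typical Latin square. Delivering both messages as a sum in $\mathbb Z_d^2$ achieves $1/(2\log d)$, while our upper bound is $(3/4+o(1))/\log d$. Finally, our converses use zero error and perfect source security, and it would be interesting to know whether \eqref{eq:main} survives when either requirement is relaxed.

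\end{document}
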